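\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{q}{Question}

\newcommand{\bE}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\Beta}{\operatorname{Beta}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the Diaconis--Wang convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Diaconis and Wang \cite{DW21} determined the exact speed of the Gibbs sampler
of Jacob, Gong, Edlefsen and Dempster \cite{JGED21} when the data fall into two
categories. Their theorem answers three questions:
\begin{enumerate}
\item Which distribution is stationary?
\item How far from it is the chain after $t$ steps from a given point?
\item What is this distance from the worst starting point?
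\end{enumerate}
This note gives a shorter, self-contained proof of all three answers. The first
is read off from the symmetry of one density. The other two are read off from
one formula for the difference of two copies of the chain.

The sampler was designed for Dempster--Shafer inference from categorical data.
With two categories, observed $N_1$ and $N_2$ times, it moves two groups of
points in $[0,1]$, the first lying to the left of the second. A sweep has two
stages.
\begin{enumerate}
\item Redraw the $N_1$ points of the first group uniformly below $Z$, the
smallest point of the second group. Call their maximum $Y$.
\item Redraw the $N_2$ points of the second group uniformly above $Y$. Their
minimum is the new value of $Z$.
\end{enumerate}
The successive values of $Z$ form the chain studied below. This description is
only motivation, and the proofs allow any real $N_1,N_2>0$.

\section{The convergence problem}

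Let $P$ be the transition kernel on $[0,1]$ of the recursion
\begin{equation}\label{eq:chain}
Z^{(t)}=B_1^{(t)}\bigl(1-B_2^{(t)}\bigr)Z^{(t-1)}+B_2^{(t)},
\end{equation}
where the variables $B_1^{(t)}\sim\Beta(N_1,1)$ and
$B_2^{(t)}\sim\Beta(1,N_2)$, $t\ge1$, are all independent. Put
\[
\pi=\Beta(N_1+1,N_2),\qquad
m=\frac{N_1+1}{N_1+N_2+1},\qquad
\rho=\frac{N_1}{N_1+1}\cdot\frac{N_2}{N_2+1}.
\]
Thus $m$ is the mean of $\pi$, and $\rho$ is the mean of the slope
$B_1^{(t)}(1-B_2^{(t)})$. The Wasserstein distance $\cW_1(\mu,\nu)$ is the
infimum of $\bE|U-V|$ over all pairs $(U,V)$ with $U\sim\mu$ and $V\sim\nu$.

Recursions of this type are treated in \cite{CL91,DF99}, and this one is a case
of the donkey walk of \cite{Let02}. The upper bound in \eqref{eq:bounds} below
is due to \cite{JGED21}. Diaconis and Wang added the lower bound and the exact
worst case. The three propositions that follow are their Propositions 2.2--2.4.
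The only facts about Beta laws used here are their densities and means.

\begin{prop}\label{prop:stationary}
The law $\pi$ is stationary for $P$.
\end{prop}

\begin{proof}
Take independent $Z\sim\pi$, $B_1\sim\Beta(N_1,1)$ and $B_2\sim\Beta(1,N_2)$.
One step of \eqref{eq:chain} goes from $Z$ down to $Y=B_1Z$, and then up to
$Z'=Y+(1-Y)B_2$. Multiply the density of $Z$, the density of $Y$ given $Z$, and
the density of $Z'$ given $(Z,Y)$. This shows that the density of $(Z,Y,Z')$ is
proportional to
\[
z^{N_1}(1-z)^{N_2-1}\cdot\frac{y^{N_1-1}}{z^{N_1}}\cdot
\frac{(1-z')^{N_2-1}}{(1-y)^{N_2}}
=\frac{y^{N_1-1}}{(1-y)^{N_2}}\,\bigl[(1-z)(1-z')\bigr]^{N_2-1}
\]
on the region $\{0<y<z<1,\ y<z'<1\}$. Both the formula and the region are
symmetric in $z$ and $z'$, so $Z'$ has the same law as $Z$.
\end{proof}

\begin{prop}\label{prop:bounds}
Let $Z\sim\pi$. For every $z\in[0,1]$ and every integer $t\ge0$,
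\begin{equation}\label{eq:bounds}
\rho^t\,|z-m|\;\le\;\cW_1\bigl(P^t(z,\cdot),\pi\bigr)\;\le\;\rho^t\,\bE|z-Z|.
\end{equation}
\end{prop}

\begin{proof}
Run \eqref{eq:chain} from $z$ and from $Z$ with the same Beta variables, taken
independent of $Z$. At time $t$ the two copies have laws $P^t(z,\cdot)$ and
$\pi$, and their difference is
\begin{equation}\label{eq:difference}
D=(z-Z)\prod_{s=1}^t B_1^{(s)}\bigl(1-B_2^{(s)}\bigr).
\end{equation}
Every pair $(U,V)$ with these two marginals has
$\bE|U-V|\ge|\bE U-\bE V|=|\bE D|$, and the two copies are one such pair. Hence
\[
|\bE D|\le\cW_1\bigl(P^t(z,\cdot),\pi\bigr)\le\bE|D|.
\]
This is \eqref{eq:bounds}, because the product in \eqref{eq:difference} is
nonnegative, is independent of $Z$, and has mean $\rho^t$.
\end{proof}

\begin{prop}\label{prop:worst}
For every integer $t\ge0$,
\[
\sup_{z\in[0,1]}\cW_1\bigl(P^t(z,\cdot),\pi\bigr)
=\max\{m,1-m\}\,\rho^t
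=\frac{\max\{N_1+1,N_2\}}{N_1+N_2+1}\,\rho^t.
\]
\end{prop}

\begin{proof}
Since $z-Z=z(1-Z)-(1-z)Z$, the triangle inequality gives
\[
\bE|z-Z|\le z(1-m)+(1-z)m\le\max\{m,1-m\}.
\]
The factor $|z-m|$ on the left of \eqref{eq:bounds} reaches this maximum at
$z=0$ or $z=1$.
\end{proof}

\begin{q}
With three or more categories, is there a natural metric in which the sampler's
worst-case distance to stationarity still has a closed form?
\end{q}

\section{Remarks}

The remaining assertions of \cite{DW21} about this chain follow at once. The
two sides of \eqref{eq:bounds} agree at $z=0$ and at $z=1$, where the distances
are $m\rho^t$ and $(1-m)\rho^t$. For every $z\ne m$ the exact geometric rate is
$\rho$.\footnote{In the arXiv version of \cite{DW21}, the display and sentence
just before Proposition 2.3 print $m$ for the rate $\rho$. The proposition
itself has the correct rate.} The stationary law is unique: if $\nu$ is
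stationary and $f$ is $1$-Lipschitz, then
\[
|\nu(f)-\pi(f)|\le\int|P^tf(z)-\pi(f)|\,\nu(dz)\le\rho^t\longrightarrow0.
\]

Each of the three steps needs less than its counterpart in \cite{DW21}.
\begin{enumerate}
\item There, stationarity comes from two applications of a lemma on products of
Beta variables. The lemma is proved by computing all moments with Gamma
functions and using the fact that moments determine a law on $[0,1]$. Here no
lemma, integral or normalizing constant is needed, and the symmetry also shows
that $P$ is reversible.
\item There, the upper bound is quoted from \cite{JGED21}, and the lower bound
is derived separately, from Kantorovich--Rubinstein duality and the solution of
a recursion for $\bE Z^{(t)}$. Here the two bounds are $\bE|D|$ and $|\bE D|$
for the same variable $D$, and only the definition of $\cW_1$ is used.
\item There, the worst case is located by writing $\bE|z-Z|$ in terms of tail
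integrals and studying the sign of its derivative. Here it comes from the
triangle inequality.
\end{enumerate}

\section{A Word on History}

The tools above are old, and the contribution of this note is the shorter route
through them. The coupling behind \eqref{eq:difference} is the one used for the
upper bound in \cite[Appendix C]{JGED21}, and it is standard for iterated
random functions \cite{DF99}. Comparing means to get a lower bound is the idea
of \cite{DW21}. Obtaining upper and lower bounds from a single monotone
eigenfunction, here $z-m$, is the method of Wilson \cite{Wil04} and of
Diaconis, Khare and Saloff-Coste \cite{DKS10}. See also Salez \cite{Sal23} on
the sharpness of contraction bounds for monotone chains.

The symmetry in Proposition~\ref{prop:stationary} is an instance of the
familiar reversibility of one coordinate of a two-block Gibbs sampler
\cite{LWK94}. The law $\pi$ can also be found by identifying \eqref{eq:chain}
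with such a sampler and computing its target from sorted uniform variables
\cite[Appendices A and C]{JGED21}. That route uses integer counts and the
conditional laws of the target, which the direct check avoids. Chains that move
alternately toward the two ends of an interval go back at least to Stoyanov and
Pirinsky \cite{SP00}. For the stationary laws of their versions on the simplex,
see \cite{Let02} and \cite[Section 4.3]{McK14}.

\end{document}
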